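# Approximate Cardinality: Fast Rates and Minimum Cuts in Regularized Deep Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularizers that pull weights toward each other are a natural way to simplify large neural networks. Mohaddes and Lederer proved a prediction guarantee of order $n^{-1/2}$ for a family of such regularizers, indexed by a matrix $G$. We show that the same estimator can be polynomially more accurate, and that the geometry of $G$ determines the gain. We prove an oracle inequality for every $G$, every depth, and every positive tuning parameter. Its remainder is an effective number of parameters, based on how many approximately distinct neurons the regularizer admits. With one hidden layer and worst-case activations, the resulting rate is minimax optimal for every $G$, up to logarithmic factors. When $G$ is the incidence matrix of a connected weighted graph, we determine the minimax rate of ReLU networks of any fixed depth, again up to logarithmic factors, through a formula in the minimum $k$-cuts of the graph. Every rate exponent in $[3/4,1)$ occurs for some graphs, whereas a Hadamard matrix forces the exponent $1/2$.

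## 1 Introduction

Modern networks often have more parameters than there are observations. Their accuracy then depends on how strongly regularization restricts the functions they can represent.

A standard restriction is sparsity. Taheri et al. (2021) proved an oracle inequality for $\ell_1$-regularized networks. Mohaddes & Lederer (2025, Theorem 1) extended it to the regularizers
$$\|G\Theta\|_1+\nu\|\Pi_G\Theta\|_1,$$
where $\Pi_G$ projects onto the kernel of $G$. Their main example is *cardinality sparsity*, in which $G$ forms all pairwise differences within each column of a weight matrix. Their theorem requires a tuning parameter of order $n^{-1/2}$, up to logarithms, and gives a squared prediction error of the same order.

However, this guarantee sees $G$ only through one operator norm, so it cannot tell whether the regularizer makes neurons alike. Complexity bounds based on row-wise or path norms have the same limitation (Golowich et al., 2018; Barron & Klusowski, 2018; Nakhleh & Nowak, 2026). Faster rates are known for weight decay in parallel architectures (Zhang & Wang, 2023). In the other direction, Golestaneh et al. (2024) give a lower bound of order $n^{-1/2}$ for large input dimension and a first layer that is constrained row by row. None of these results describes how the rate depends on $G$.

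This paper describes that dependence through *approximate cardinality*, the number of neurons that the regularizer can keep a given distance apart. Three lines of research inform the approach:

- Convex hulls of sets with small covering numbers have small entropy (Ball & Pajor, 1990; Carl et al., 1999).
- Correlated predictors permit smaller tuning parameters for the lasso (van de Geer & Lederer, 2013; Dalalyan et al., 2017). These results are the linear counterparts of our Theorem 1.
- Suzuki et al. (2020) bound generalization errors by products of effective widths, assuming spectral decay in the trained network.

We make no assumption on the trained network. The key step is that the resolutions of adjacent layers multiply: a small difference between two neurons needs only a coarse description of its outgoing weights.

For illustration, take ReLU networks of fixed depth, width of order $n$, input dimension of order $\log n$, and fixed signal size. Up to logarithmic factors, we obtain the following minimax rates, all attained by the estimator of Mohaddes and Lederer.

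| Regularizer | Squared error |
|---|---|
| Hadamard matrix | $n^{-1/2}$ |
| Cardinality sparsity or fused lasso, $\nu\ge1$ | $n^{-3/4}$ |
| Cardinality sparsity, $\nu=n^{-b}$ with $0\le b\le1/2$ | $n^{-3/4-b/2}$ |
| Fused lasso with $j$th weight $j^{\beta-1}$, $\beta\ge1$, $\nu\ge1$ | $n^{-(2\beta+1)/(2\beta+2)}$ |

We make three contributions:

- We extend the oracle inequality to arbitrarily small tuning parameters, for every $G$ and every $\nu>0$ (Theorem 1).
- We prove minimax lower bounds for every $G$ (Theorem 2).
- We determine the minimax rate of ReLU networks for every connected weighted graph, including cardinality sparsity at every width (Theorem 3).

Section 2 defines approximate cardinality. Section 3 contains the general upper and lower bounds, and Section 4 treats graphs. Appendix A collects technical results, and Appendix B contains the proofs.

## 2 Approximate Cardinality

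Consider $L\ge1$ hidden layers, widths $p_0=d,p_1,\dots,p_L,p_{L+1}=1$, and $P:=\sum_{l=0}^Lp_lp_{l+1}$ parameters. The norm $\|\cdot\|_1$ is entrywise. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

For $l\in\{0,\dots,L\}$, let $G^l$ be any matrix with $p_{l+1}$ columns, and let $\Pi^l$ be the orthogonal projection onto its kernel. Fix $\nu>0$. For a matrix $W$ with $p_{l+1}$ rows and any number of columns, set
$$h_l[W]:=\|G^lW\|_1+\nu\|\Pi^lW\|_1 .$$
This is a norm, and it is additive over columns. We normalize it by
$$r_l:=\max\{\|w\|_\infty: w\in\mathbb R^{p_{l+1}},\ h_l[w]\le1\},\qquad N_l:=r_lh_l .$$
We call $W$ *admissible* if $N_l[W]\le1$. Each row of an admissible matrix has $\ell_1$-norm at most one.

**Definition 1 (Approximate and free cardinality).** Let $\delta\in(0,1]$.

- $K_{l+1}(\delta)$ is the largest $k$ such that some admissible matrix has $k$ rows at pairwise $\ell_1$-distance greater than $\delta$. We also set $K_0(\delta):=d$.
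- $F_{l+1}(\delta)$ is the largest size of a set $I$ of coordinates such that every vector in $[-\delta,\delta]^I$ extends to an admissible vector.

Thus $K_l$ counts the neurons of layer $l$ that can be kept apart, and $F_l$ counts those that can be moved independently. Both are at most $p_l$.

**Definition 2 (Effective number of parameters).** For $\varepsilon\in(0,1)$, set
$$P_\varepsilon:=\sum_{l=0}^{L}\max\big\{K_l(\delta)F_{l+1}(\delta'):\ \delta,\delta'\in(0,1],\ \delta\delta'>\varepsilon\big\},$$
and set $P_1:=0$.

We always have $P_\varepsilon\le P$, and the gap can be arbitrarily large.

**Example 1.** For cardinality sparsity with $\nu\ge1$, Section 4 yields $r_l=1/p_{l+1}$ for $l<L$, and $K_l(\delta)\asymp F_l(\delta)\asymp\min\{p_l,1/\delta\}$ in the hidden layers. Hence $P_\varepsilon\le C(d+L)/\varepsilon$ at every width. Describing two adjacent hidden layers both at resolution $\varepsilon$ would instead cost $\varepsilon^{-2}$.

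## 3 Approximate Cardinality in Deep Learning

### 3.1 Deep Learning Framework

We observe $y_i=g[x_i]+u_i$ for $i\in\{1,\dots,n\}$, with fixed inputs $x_i\in\mathbb R^d$ and an arbitrary function $g$. The noise variables are independent and satisfy $\mathbb Ee^{su_i}\le e^{\sigma^2s^2/2}$ for all real $s$.

We identify functions with their vectors of values on the inputs. We write $\langle v,v'\rangle_n:=n^{-1}\sum_iv_iv_i'$, denote the associated norm by $\|\cdot\|_n$, and set $\operatorname{err}[f]:=\|f-g\|_n$. Let $\xi>0$ bound the $\|\cdot\|_n$-norm of each input coordinate.

The networks are
$$g_\Omega[x]:=\Omega^L\mathfrak f^L\big[\cdots\Omega^1\mathfrak f^1[\Omega^0x]\big],\qquad\Omega^l\in\mathbb R^{p_{l+1}\times p_l}.$$
Unless stated otherwise, $\mathfrak f^l$ applies to each coordinate the same $a_{\rm Lip}$-Lipschitz function, which vanishes at zero. Homogeneity is not required. With $\mathcal A_h:=\{\Omega:\sum_lh_l[\Omega^l]\le1\}$, the estimator is $\hat g:=\hat\kappa g_{\hat\Omega}$, where
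$$(\hat\kappa,\hat\Omega)\in\operatorname*{arg\,min}_{\kappa\ge0,\ \Omega\in\mathcal A_h}\big\{\|y-\kappa g_\Omega\|_n^2+\lambda\kappa\big\}.\tag{1}$$
The natural scale of the networks in $\mathcal A_h$ is
$$\rho:=\frac{a_{\rm Lip}^L\,\xi\,r_0\cdots r_L}{(L+1)^{L+1}} .$$

To state the earlier result, let $M_G$ be the largest $\ell_1\to\ell_1$ norm of the inverses $\operatorname{Im}G^l\to(\ker G^l)^\perp$, and let $\|x\|_n^2:=n^{-1}\sum_i\|x_i\|_2^2$. Mohaddes and Lederer consider homogeneous activations, $M_G<1$, $\nu\ge1/(1-M_G)$, and, up to a factor depending on the noise,
$$\lambda\ge(M_G+1)\,a_{\rm Lip}^{2L}\|x\|_n^2\Big(\frac{\sqrt2}{L}\Big)^{2L-1}\sqrt{\log(2P)}\,\frac{\log(2n)}{\sqrt n}.\tag{2}$$
Their Theorem 1 states that for large $n$, with probability at least $1-1/n$,
$$\operatorname{err}^2[\hat g]\le\inf_{\kappa\ge0,\ \Omega\in\mathcal A_h}\big\{\operatorname{err}^2[\kappa g_\Omega]+2\lambda\kappa\big\}.\tag{3}$$

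### 3.2 A Statistical Guarantee for Every Tuning Parameter

Our main result reduces the tuning parameter by an arbitrary factor $\varepsilon$. The price is the error of a parametric model with $P_\varepsilon$ parameters.

**Theorem 1 (Prediction guarantee at every resolution).** *Let $\varepsilon\in(0,1]$ and assume that*
$$\lambda\ge C\sigma\rho L^3\,\varepsilon\log(2/\varepsilon)\sqrt{\frac{\log(2P)}{n}} .\tag{4}$$
*Then, for every $n\ge1$ and $t\ge1$, with probability at least $1-e^{-t}$,*
$$\operatorname{err}[\hat g]\le\inf_{\kappa\ge0,\ \Omega\in\mathcal A_h}\big\{\operatorname{err}^2[\kappa g_\Omega]+2\lambda\kappa\big\}^{1/2}+C\sigma\sqrt{\frac{P_\varepsilon\log^3(2P/\varepsilon)+t}{n}} .$$

Every $\lambda>0$ satisfies (4) for some $\varepsilon$. There is no condition on $M_G$, on $\nu$, or on the correlations of the inputs. Balancing the two terms gives a rate.

**Corollary 1 (Rate for an arbitrary matrix).** *Suppose that $g=\kappa_*g_{\Omega_*}$ with $\Omega_*\in\mathcal A_h$, and that $A:=\kappa_*\rho\sqrt n/\sigma$ lies in $[1,n]$. Define*
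$$D:=\max_{0\le l\le L}\ \sup_{\delta,\delta'\in(0,1]}\min\{K_l(\delta)F_{l+1}(\delta'),\ A\delta\delta'\}.$$
*If $\lambda$ equals the right-hand side of (4) at $\varepsilon=D/A$, then*
$$\mathbb E\operatorname{err}^2[\hat g]\le CL^3\log^3(2Pn)\,\frac{\sigma^2D}{n}.$$

We always have $D\le A$, and $\sigma^2A/n=\sigma\kappa_*\rho/\sqrt n$ is the familiar rate. Section 4 shows that $D\le C\sqrt{dA}$ for every graph.

For larger tuning parameters, no remainder is needed. The next statement follows from standard arguments; part (a) uses layer peeling as in Golowich et al. (2018).

**Proposition 1 (Guarantee without remainder).** *Let $t\ge1$. Inequality (3) holds with probability at least $1-e^{-t}$ in each of the following cases.*

*(a) $\lambda\ge C\sigma\rho\,\big(L+\sqrt{\log(2d)+t}\big)/\sqrt n$.*

*(b) The activations are nonnegative homogeneous and $a_{\rm Lip}$-Lipschitz in the Euclidean norm, not necessarily coordinatewise, and*
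$$\lambda\ge C\sigma a_{\rm Lip}^L\|x\|_n\max\{M_G,1/\nu\}^{L+1}(L+1)^{1/2-L}\sqrt{\frac{\log(2P)+t}{n}} .$$

Take $t=\log n$, a fixed architecture, and $\|x\|_n$ bounded away from zero. The threshold in (b) is then of smaller order than (2), so the earlier theorem is recovered for its full class of activations.

### 3.3 Further Insights into Optimality

For the rest of the main text, all hidden layers have width $p\ge2$, and $G^0=\dots=G^{L-1}=G$. We write $r,N,K,F$ for their common quantities. We assume $\mathcal N(0,\sigma^2)$ noise and
$$a_{\rm Lip}=\xi=1,\qquad n\ge4,\qquad d\ge8\log n,\qquad A\in[1,n].$$
The minimax risk under the least favorable design is
$$\sup_{x_1,\dots,x_n}\ \inf_{\tilde g}\ \sup_{g\in\{\kappa_*g_\Omega:\,\Omega\in\mathcal A_h\}}\mathbb E\operatorname{err}^2[\tilde g],$$
where the infimum runs over all estimators. We denote it by $\mathcal R_{\rm ReLU}$ for ReLU activations. Its supremum over all permitted activations is $\mathcal R_{\rm Lip}$. The symbol $\approx$ means equality up to a factor $CL^3\log^{12}(2Pn)$.

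Define
$$D_1:=\sup_\delta\min\{dF(\delta),A\delta\},\quad D_2:=\sup_{\delta,\delta'}\min\{F(\delta)F(\delta'),A\delta\delta'\},\quad D_3:=\sup_\delta\min\{K(\delta),A\delta\},$$
with the convention that $D_2:=0$ when $L=1$.

**Theorem 2 (Lower bounds for an arbitrary matrix).** *For every $G$, $\nu$, and $L$,*
$$\mathcal R_{\rm ReLU}\ge\frac{c\,\sigma^2\max\{D_1,D_2\}}{n\log^{12}n},\qquad\mathcal R_{\rm Lip}\ge\frac{c\,\sigma^2\max\{D_1,D_2,D_3\}}{n\log^{12}n}.$$
*In particular, if $L=1$, then $D=\max\{D_1,D_3\}$ and $\mathcal R_{\rm Lip}\approx\sigma^2D/n$ for every $G$.*

For $L\ge2$, the upper bound involves $K(\delta)F(\delta')$ where $D_2$ involves $F(\delta)F(\delta')$. We do not close this gap for every matrix, but the next section closes it for all graphs. We have not optimized the powers of $L$ or of the logarithms.

The condition $M_G<1$ alone does not permit a faster rate.

**Proposition 2 (A regularizer with the slow rate).** *Let $p\ge A$ be a power of two, and let $G$ be twice the Sylvester–Hadamard matrix of order $p$. Then $M_G=1/2$ in the hidden layers, and $\mathcal R_{\rm ReLU}\approx\sigma\kappa_*\rho/\sqrt n$.*

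## 4 Sparsity on Graphs

Consider a connected graph on the $p$ neurons of a layer, with edge weights $\pi_{ij}>0$. Let $G$ be its weighted incidence matrix. Writing $\bar w$ for the mean of $w$, we have
$$h[w]=\sum_{\{i,j\}}\pi_{ij}|w_i-w_j|+\nu p|\bar w| .$$
The complete graph with unit weights gives cardinality sparsity, and the path gives the fused lasso.

For $2\le k\le p$, let $\operatorname{cut}_k$ be the smallest total weight of the edges between the parts of a partition into $k$ nonempty parts. Set
$$\gamma_1:=1,\qquad\gamma_k:=\frac{1}{2r\operatorname{cut}_k}.$$

**Lemma 1 (Cardinalities and cuts).** *We have*
$$\max\Big\{\frac1{\nu p},\frac1{2\operatorname{cut}_2}\Big\}\le r\le\max\Big\{\frac1{\nu p},\frac1{\operatorname{cut}_2}\Big\}.$$
*The sequence $\gamma_k$ is nonincreasing and satisfies $\gamma_k\le2/k$. Moreover, $F(\gamma_k)\ge k/3$, and $K(\delta)\ge k$ implies $\delta\le8\gamma_k$.*

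The upper and lower bounds therefore meet.

**Theorem 3 (Minimax rate for every graph).** *Let*
$$D_{\rm cut}:=\max\Big\{\max_{1\le k\le p}\min\{dk,A\gamma_k\},\ \max_{1\le k,k'\le p}\min\{kk',A\gamma_k\gamma_{k'}\}\Big\},$$
*where the second term is omitted if $L=1$. Then*
$$\mathcal R_{\rm ReLU}\approx\frac{\sigma^2D_{\rm cut}}{n}\qquad\text{and}\qquad\mathcal R_{\rm Lip}\approx\frac{\sigma^2D_{\rm cut}}{n}.$$
*The estimator (1), tuned as in Corollary 1, attains this rate.*

We give two consequences.

**Corollary 2 (Cardinality sparsity).** *For the complete graph with unit weights, put $\bar\nu:=\min\{\nu,1\}$. Then $r=1/(p\bar\nu)$ and*
$$\mathcal R_{\rm ReLU}\approx\frac{\sigma^2}{n}\min\Big\{A,\ d+\min\{dp,\sqrt{d\bar\nu A}\}+\min\{p^2,\bar\nu\sqrt A\}\Big\}.$$
*The last summand is omitted if $L=1$.*

The range $\nu<1$ is excluded by the earlier theorem. In this range, the rate of a wide network moves from $n^{-3/4}$ to the parametric rate as $\nu$ decreases.

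**Corollary 3 (Range of exponents).** *Every connected graph satisfies $D_{\rm cut}\le2\sqrt{dA}$. For the path whose $j$th edge has weight $j^{\beta-1}$, with $\beta\ge1$, $\nu\ge1$, and $p\ge A$,*
$$D_{\rm cut}\asymp\min\big\{A,\ d^{\beta/(\beta+1)}A^{1/(\beta+1)}\big\},$$
*with constants depending only on $\beta$.*

Thus no graph is harder than a long unweighted path. Padilla et al. (2018) found a similar phenomenon for total-variation denoising on graphs.

## References

- N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 1997.
- M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge, 1999.
- K. Ball and A. Pajor. The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*, 1990.
- A. Barron and J. Klusowski. Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090, 2018.
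- B. Carl, I. Kyrezi, and A. Pajor. Metric entropy of convex hulls in Banach spaces. *J. London Math. Soc.*, 1999.
- E. Dahlhaus, D. Johnson, C. Papadimitriou, P. Seymour, and M. Yannakakis. The complexity of multiterminal cuts. *SIAM J. Comput.*, 1994.
- A. Dalalyan, M. Hebiri, and J. Lederer. On the prediction performance of the Lasso. *Bernoulli*, 2017.
- P. Golestaneh, M. Taheri, and J. Lederer. How many samples are needed to train a deep neural network? arXiv:2405.16696, 2024.
- N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.
- P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM*, 2006.
- A. Mohaddes and J. Lederer. Cardinality sparsity: applications in matrix-matrix multiplications and machine learning. *TMLR*, 2025. arXiv:2302.08235.
- J. Nakhleh and R. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546, 2026.
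- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.
- O. H. M. Padilla, J. Sharpnack, J. Scott, and R. Tibshirani. The DFS fused lasso: linear-time denoising over general graphs. *JMLR*, 2018.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.
- T. Suzuki, H. Abe, and T. Nishimura. Compression based bound for non-compressed network. *ICLR*, 2020.
- M. Taheri, F. Xie, and J. Lederer. Statistical guarantees for regularized neural networks. *Neural Networks*, 2021.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- S. van de Geer and J. Lederer. The Lasso, correlated design, and improved oracle inequalities. *IMS Collections*, 2013.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- K. Zhang and Y.-X. Wang. Deep learning meets nonparametric regression: are weight-decayed DNNs locally adaptive? *ICLR*, 2023.

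## A Appendix: Technical Results

We write $\Lambda:=L+1$ and $\mathcal G:=\{g_\Omega:\Omega\in\mathcal A_h\}$. The absolutely convex hull of a set $S$ is $\operatorname{aco}S$.

### Gaussian Width

For a bounded set $S\subset\mathbb R^n$ and a standard Gaussian vector $Z$, define
$$\operatorname{gw}(S):=\mathbb E\sup_{v\in S}\sqrt n\,\langle Z,v\rangle_n,\qquad\operatorname{rad}(S):=\sup_{v\in S}\|v\|_n .$$
The width is additive under Minkowski sums and invariant under translations and convex hulls. We use three further standard facts (Vershynin, 2018).

**(W1)** A map that is 1-Lipschitz for $\|\cdot\|_n$ does not increase the width. This follows from the Sudakov–Fernique inequality.

**(W2)** If $S_1,\dots,S_m$ have radius at most $R$, Gaussian concentration gives
$$\operatorname{gw}\Big(\operatorname{aco}\bigcup_jS_j\Big)\le\max_j\operatorname{gw}(S_j)+R\sqrt{2\log(2m)}.$$

**(W3)** If $0\in S$ and $b\ge0$, then with probability at least $1-2e^{-b^2}$,
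$$\sup_{v\in S}|\langle u,v\rangle_n|\le C\sigma\,\frac{\operatorname{gw}(S)+b\operatorname{rad}(S)}{\sqrt n}.$$
This is the tail form of Talagrand's comparison inequality (Theorems 8.5.5 and 8.6.1 there).

### Normalization

A *normalized network* has admissible matrices $W^l$ and fixed 1-Lipschitz functions $\phi_l$ that vanish at zero, with $\phi_{L+1}$ the identity. Its neurons are vectors in $\mathbb R^n$. The neuron $X^0_j$ is the $j$th input coordinate divided by $\xi$, and
$$X_i^{l+1}:=\phi_{l+1}\Big(\sum_jW^l_{ij}X_j^l\Big).$$
The output is $X^{L+1}_1$. By induction,
$$\|X_i^l\|_n\le1,\qquad\|X_i^{l+1}-X_{i'}^{l+1}\|_n\le\|W^l_{i\cdot}-W^l_{i'\cdot}\|_1.\tag{5}$$

**Lemma 2 (Normalization).** *The set $\mathcal G$ is covered by at most $\Lambda^{2\Lambda}$ sets $\tau\mathcal F$, where $0<\tau\le e\rho$ and $\mathcal F$ is the set of outputs of the normalized networks with given $\phi_1,\dots,\phi_L$. Moreover,*
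$$\operatorname{rad}(\mathcal G)\le e\rho,\qquad\operatorname{gw}(\operatorname{aco}\mathcal G)\le C\rho\big(L+\sqrt{\log(2d)}\big).\tag{6}$$

### Decomposition

**Lemma 3 (Free cardinality and nets).** *For $l\ge1$, we have $1\le F_l(\delta)\le K_l(\delta/2)$. For $\delta\le1/4$, the admissible vectors in $\mathbb R^{p_l}$ have a $4\delta$-net in the sup-norm whose log-cardinality is at most $CF_l(\delta)\log^2(2p_l/\delta)$.*

The next result is the core of the upper bound. It covers the networks by few sets of small Gaussian width.

**Proposition 3 (Decomposition).** *For each $\varepsilon\in(0,1]$, the set $\mathcal G$ is covered by at most $\exp\big(CP_\varepsilon\log^3(2P/\varepsilon)\big)$ sets $z+T$, where $z\in\mathbb R^n$ and $T$ is bounded, symmetric, and convex with*
$$\operatorname{gw}(T)\le C\rho L^3\varepsilon\log(2/\varepsilon)\sqrt{\log(2P)}.$$

### Hypercubes and Gates

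**Lemma 4 (Hypercubes).** *Let $\psi_1,\dots,\psi_m$ have $\|\cdot\|_n$-norm at most one, and let their Gram matrix have smallest eigenvalue at least $\mu$. Suppose that a class contains $f_0+(\tau/m)\sum_j\theta_j\psi_j$ for all $\theta\in[-1,1]^m$. Then its minimax risk under Gaussian noise is at least*
$$c\mu m\min\{\tau^2/m^2,\ \sigma^2/n\}.$$

**Lemma 5 (Gates).** *Let $q$ be a power of four and $s:=1+\log_2q$. For $\omega\in\{\pm1\}^s$ with $\omega_1=1$, set $\chi_\omega(x):=\mathbf 1\{\langle\omega,x\rangle>0\}$. Under the uniform distribution on $\{\pm1\}^s$, the Gram matrix of these $q$ functions has smallest eigenvalue at least $1/(4s^4)$.*

## B Appendix: Proofs

### Proof of Lemma 2

For $\Omega\in\mathcal A_h$, let $s_l$ be the smallest positive multiple of $\Lambda^{-2}$ that is at least $h_l[\Omega^l]$. There are at most $\Lambda^{2\Lambda}$ such vectors $(s_l)$. Since $\sum_ls_l\le1+1/\Lambda$, the inequality of arithmetic and geometric means gives $\prod_ls_l\le e\Lambda^{-\Lambda}$.

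The matrices $W^l:=\Omega^l/(r_ls_l)$ are admissible. Put
$$b_l:=a_{\rm Lip}^{l-1}\xi\prod_{j<l}r_js_j,\qquad\phi_l(t):=\frac{\mathfrak f^l(b_lt)}{a_{\rm Lip}b_l}.$$
Then $g_\Omega$ is $b_{L+1}\le e\rho$ times the output of the corresponding normalized network, and the $\phi_l$ depend only on $(s_l)$. This proves the first claim and the radius bound.

Fix the $\phi_l$, and let $\mathcal X_l$ be the absolutely convex hull of all possible neurons in layer $l$. By (W2), $\operatorname{gw}(\mathcal X_0)\le\sqrt{2\log(2d)}$. Since $\mathcal X_{l+1}\subset\operatorname{aco}\phi_{l+1}(\mathcal X_l)$, (W1) and (W2) show that each layer adds at most $\sqrt{2\log2}$ to the width. Applying (W2) to the union over $(s_l)$ gives (6). ∎

### Proof of Lemma 3

By the definition of $r_{l-1}$, some admissible vector has a coordinate equal to one. Hence $F_l(\delta)\ge1$.

Let $I$ be a set of size $k=F_l(\delta)$ as in Definition 1. Extend each vector in $\{\pm\delta\}^I$ to an admissible vector, multiply it by $2^{-k}$, and use the results as columns. This matrix is admissible, and its rows in $I$ have pairwise distance $\delta$. Hence $k\le K_l(\delta/2)$.

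For the net, we use the bound of Alon et al. (1997); see Anthony & Bartlett (1999, Theorem 12.8). It implies that a subset of $[-1,1]^p$ with fat-shattering dimension $k\ge1$ at scale $\delta$ has a sup-norm $4\delta$-net of log-cardinality at most $Ck\log^2(2p/\delta)$.

Suppose that the admissible vectors shatter $I$ at scale $\delta$. This means that there are levels $t_i$ and, for each $\theta\in\{\pm1\}^I$, an admissible $w^\theta$ with $\theta_i(w_i^\theta-t_i)\ge\delta$ on $I$. The admissible vector $v:=(w^\theta-w^{-\theta})/2$ then satisfies $\theta_iv_i\ge\delta$ on $I$. The projection of the admissible set onto $I$ thus has support function at least $\delta\|\cdot\|_1$, so it contains $[-\delta,\delta]^I$. Therefore the fat-shattering dimension is at most $F_l(\delta)$. ∎

### Proof of Proposition 3

If $\varepsilon>1/(128\Lambda^2)$, the single set $0+\operatorname{aco}\mathcal G$ suffices by (6). Assume from now on that $\varepsilon\le1/(128\Lambda^2)$. Since $P_\varepsilon\ge\Lambda$ and $P\ge\Lambda$, the factor $\Lambda^{2\Lambda}$ in Lemma 2 fits within the claimed count. It therefore suffices to treat one class of normalized networks, with $\rho$ replaced by one.

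Choose the integer $J$ with $64\Lambda\varepsilon\le2^{-J}<128\Lambda\varepsilon$. Then
$$2^{-J}\le1/\Lambda,\qquad2^{J+6}\varepsilon\le1/\Lambda,\qquad J+1\le C\log(2/\varepsilon).\tag{7}$$
Set $\eta:=2^{-J}+32(J+1)\varepsilon$ and $R_0:=E_0:=0$, and define
$$R_{l+1}:=(1+2/\Lambda)R_l+\eta,\qquad E_{l+1}:=E_l+2R_{l+1}\sqrt{2\log(2P)}.$$
For $l\le\Lambda$, we have $R_l\le e^2\Lambda\eta$. Consequently,
$$E_\Lambda\le C\Lambda^3\varepsilon\log(2/\varepsilon)\sqrt{\log(2P)}.\tag{8}$$

A *sketch* of layer $l$ is a pair $(\mathcal Z,T)$. Here $\mathcal Z\subset\mathbb R^n$ has at most $K_l(2^{-J})$ points, and $T$ is symmetric and convex with $\operatorname{rad}(T)\le R_l$ and $\operatorname{gw}(T)\le E_l$. A sketch *fits* a network if

- every neuron of layer $l$ lies in $\mathcal Z+T$, and
- every point of $\mathcal Z$ is within distance $R_l$ of a neuron of layer $l$.

Layer by layer, we construct a family of sketches such that every network is fitted by one of them. For $l=0$, the single sketch $(\{X_1^0,\dots,X_d^0\},\{0\})$ suffices. Now fix a sketch $(\mathcal Z,T)$ of layer $l$ that fits at least one network.

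*Step 1: A tree on the centers.* Put $\mathcal Z_J:=\mathcal Z$. For $0\le k<J$, fix a maximal subset $\mathcal Z_k\subset\mathcal Z$ with pairwise distances greater than $2^{-k}+2R_l$. The neurons near these points are more than $2^{-k}$ apart. By (5),
$$|\mathcal Z_k|\le K_l(2^{-k})\qquad\text{for }0\le k\le J.$$
For $l=0$, this holds because $K_0=d$.

For $k\ge1$, assign to each $v\in\mathcal Z_k$ a nearest point of $\mathcal Z_{k-1}$ as its parent, and let $\Delta_{k,v}$ be $v$ minus its parent. For $v\in\mathcal Z_0$, put $\Delta_{0,v}:=v$. In all cases,
$$\|\Delta_{k,v}\|_n\le2^{1-k}+2R_l .$$
Following parents, each $z\in\mathcal Z$ has a representation $z=\sum_{k=0}^J\Delta_{k,v_k(z)}$. Define
$$U:=T+2^{-J}\operatorname{aco}\mathcal Z+\sum_{k=0}^J2^{k+4}\varepsilon\,\operatorname{aco}\{\Delta_{k,v}:v\in\mathcal Z_k\}.$$
This set depends only on the sketch. By (7), the radii of the summands other than $T$ add up to at most
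$$2^{-J}(1+R_l)+32(J+1)\varepsilon+2^{J+6}\varepsilon R_l\le\eta+2R_l/\Lambda.$$
Each of these summands is the absolutely convex hull of at most $P$ points. Hence (W2) gives
$$\operatorname{rad}(U)\le R_{l+1},\qquad\operatorname{gw}(U)\le E_l+R_{l+1}\sqrt{2\log(2P)}.\tag{9}$$

*Step 2: Quantizing the outgoing weights.* Take a network fitted by the sketch. Write $W:=W^l$ and $X_j^l=z_j+t_j$ with $z_j\in\mathcal Z$ and $t_j\in T$. Put
$$Y_i:=\sum_jW_{ij}X_j^l,\qquad\bar Y_i:=\sum_jW_{ij}z_j .$$
The rows of $W$ have $\ell_1$-norm at most one, so $Y_i-\bar Y_i\in T$.

We merge the columns of $W$ along the tree. With $b_{k,v}:=\sum_{j:\,v_k(z_j)=v}W_{\cdot j}$, we obtain
$$\bar Y_i=\sum_{k=0}^J\sum_{v\in\mathcal Z_k}(b_{k,v})_i\,\Delta_{k,v},\qquad\sum_{v\in\mathcal Z_k}N_l[b_{k,v}]\le1\quad\text{for each }k.$$
Let $\beta_{k,v}$ be the smallest positive multiple of $1/|\mathcal Z_k|$ that is at least $N_l[b_{k,v}]$. It takes at most $P$ values, and $\sum_v\beta_{k,v}\le2$.

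The vector $b_{k,v}/\beta_{k,v}$ is admissible. Choose $a_{k,v}$ within sup-distance $2^{k+3}\varepsilon$ of it, from a fixed net given by Lemma 3 with $\delta=2^{k+1}\varepsilon$. The accuracy thus becomes coarser as the increments become smaller. Set
$$\tilde Y_i:=\sum_{k,v}\beta_{k,v}(a_{k,v})_i\,\Delta_{k,v}.$$
Then, for every $i$,
$$\bar Y_i-\tilde Y_i\in\sum_{k=0}^J2^{k+4}\varepsilon\,\operatorname{aco}\{\Delta_{k,v}:v\in\mathcal Z_k\}.$$

*Step 3: The next sketch.* Let $I$ index a maximal set of rows of $W$ with pairwise $\ell_1$-distances greater than $2^{-J}$. Then $|I|\le K_{l+1}(2^{-J})$. Each $i$ has a representative $i'\in I$ with $\bar Y_i-\bar Y_{i'}\in2^{-J}\operatorname{aco}\mathcal Z$, and we take $i'=i$ for $i\in I$. Together with Step 2, this gives $Y_i\in\tilde Y_{i'}+U$.

With $\phi:=\phi_{l+1}$, define
$$\mathcal Z':=\{\phi(\tilde Y_i):i\in I\},\qquad T':=\operatorname{aco}\bigcup_{i\in I}\big(\phi(\tilde Y_i+U)-\phi(\tilde Y_i)\big).$$
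By (9), (W1), and (W2), we have $\operatorname{rad}(T')\le R_{l+1}$ and $\operatorname{gw}(T')\le E_{l+1}$. Every neuron $\phi(Y_i)$ lies in $\mathcal Z'+T'$. For $i\in I$, this neuron is within $R_{l+1}$ of $\phi(\tilde Y_i)$. Hence $(\mathcal Z',T')$ is a sketch of layer $l+1$ that fits the network.

*Step 4: Counting.* Given $(\mathcal Z,T)$, the new sketch is determined by the $\beta_{k,v}$, the $a_{k,v}$, and $I$. The logarithm of the number of choices is at most
$$\sum_{k=0}^JK_l(2^{-k})\Big(\log P+CF_{l+1}(2^{k+1}\varepsilon)\log^2(2P/\varepsilon)\Big)+K_{l+1}(2^{-J})\log P .$$
Since $2^{-k}\cdot2^{k+1}\varepsilon>\varepsilon$ and $2^{-J}>\varepsilon$, the sum of these expressions over $l$ is at most $CP_\varepsilon\log^3(2P/\varepsilon)$. In the output layer, $\mathcal Z$ is a single point, and (8) completes the proof. ∎

### Proof of Theorem 1

Let $e^H$ and $E$ be the bounds on the count and on the width in Proposition 3, and put $b:=\sqrt{H+t+1}$. For each covering set $z+T$, define
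$$V:=\operatorname{span}\{z,g\},\qquad S:=\{v\in V+T:\|v\|_n\le E/b\}.$$
The projection of $S$ onto $V$ has width at most $\sqrt2E/b\le E$. Its projection onto $V^\perp$ is contained in that of $T$, so it has width at most $E$ by (W1). Hence $\operatorname{gw}(S)\le2E$.

By (W3) and a union bound, with probability at least $1-2e^{H-b^2}\ge1-e^{-t}$, all these sets satisfy
$$\sup_{v\in S}2|\langle u,v\rangle_n|\le C_0\sigma E/\sqrt n$$
for a universal constant $C_0$. We work on this event.

Let $v:=\kappa g_\Omega-g$ be nonzero, with $g_\Omega\in z+T$. Since $T$ is convex and contains zero, the vector $v/(\kappa+b\|v\|_n/E)$ belongs to $S$. Condition (4) ensures that $\lambda\ge C_0\sigma E/\sqrt n$. With $\tau:=C_0\sigma b/\sqrt n$, we conclude that
$$2|\langle u,\kappa g_\Omega-g\rangle_n|\le\lambda\kappa+\tau\operatorname{err}[\kappa g_\Omega]\qquad\text{for all }\kappa\ge0,\ \Omega\in\mathcal A_h.\tag{10}$$

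Fix $f=\kappa g_\Omega$, and put $B:=(\operatorname{err}^2[f]+2\lambda\kappa)^{1/2}$. Using 1. the definition of the estimator and 2. inequality (10) for both $\hat g$ and $f$, we find
$$\begin{aligned}\operatorname{err}^2[\hat g]&\le\operatorname{err}^2[f]+\lambda\kappa-\lambda\hat\kappa+2\langle u,\hat g-g\rangle_n-2\langle u,f-g\rangle_n\\&\le B^2+\tau\big(\operatorname{err}[\hat g]+B\big).\end{aligned}$$
Hence $\operatorname{err}[\hat g]\le B+\tau$. Taking the infimum over $(\kappa,\Omega)$ proves the theorem. ∎

### Proof of Corollary 1

We have $1\le D\le A$, so $\varepsilon\in[1/n,1]$. If $\delta\delta'>\varepsilon$, then $A\delta\delta'>D$, which forces $K_l(\delta)F_{l+1}(\delta')\le D$. Thus $P_\varepsilon\le\Lambda D$. Moreover,
$$\lambda\kappa_*=CL^3\log(2/\varepsilon)\sqrt{\log(2P)}\;\sigma^2D/n .$$
Insert $(\kappa_*,\Omega_*)$ into Theorem 1, square, and integrate the tail bound. ∎

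### Proof of Proposition 1

By the definition of the estimator, (3) holds whenever $\lambda\ge2\sup_{v\in\mathcal G}|\langle u,v\rangle_n|$; this is the argument of Taheri et al. (2021). Part (a) then follows from (6) and (W3).

For (b), put $m:=\max\{M_G,1/\nu\}$. Splitting $W$ along $\ker G^l$ gives $\|W\|_1\le m\,h_l[W]$. By homogeneity and the inequality of arithmetic and geometric means,
$$\mathcal G\subset(m/\Lambda)^\Lambda\,\mathcal G',\qquad\mathcal G':=\{g_U:\|U^l\|_1\le1\text{ for all }l\}.$$
The set $\mathcal G'$ has radius at most $a_{\rm Lip}^L\|x\|_n$. Changing one layer at a time gives
$$\|g_U-g_{U'}\|_n\le a_{\rm Lip}^L\|x\|_n\sqrt\Lambda\,\|U-U'\|_F .$$
The Sudakov–Fernique inequality therefore yields $\operatorname{gw}(\mathcal G')\le a_{\rm Lip}^L\|x\|_n\Lambda^{3/2}\sqrt{2\log(2P)}$. Now apply (W3). ∎

### Proof of Lemma 4

Put $b:=\min\{\tau/m,\sigma/\sqrt n\}$ and consider $f_\theta:=f_0+b\sum_j\theta_j\psi_j$ for $\theta\in\{\pm1\}^m$. Neighboring hypotheses have Kullback–Leibler divergence at most 2. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\theta$ has worst-case expected Hamming loss at least $me^{-2}/4$.

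Given $\tilde g$, let $f_{\tilde\theta}$ be a nearest hypothesis. Then $\|\tilde g-f_\theta\|_n^2\ge\|f_{\tilde\theta}-f_\theta\|_n^2/4$, which is at least $\mu b^2$ times the Hamming distance between $\tilde\theta$ and $\theta$. ∎

### Proof of Lemma 5

Write $s=2b+1$. The majority function on $\{\pm1\}^s$ has nonzero Fourier coefficients only on sets $B$ of odd size. For $|B|=2j+1$, their absolute value is
$$\binom bj\binom{2b}{2j}^{-1}\binom{2b}{b}4^{-b}$$
(O'Donnell, 2014, Theorem 5.19). Vandermonde's identity and the log-concavity of binomial coefficients give
$$\binom{2b}{2j}\le(b+1)\binom bj^2\le(b+1)2^b\binom bj .$$
Also, $\binom{2b}b4^{-b}\ge1/s$. Each odd coefficient thus has square at least $1/(qs^4)$.

Now $\chi_\omega(x)=\big(1+\operatorname{sign}\langle\omega,x\rangle\big)/2$. By Parseval's identity,
$$\mathbb E\Big(\sum_\omega\theta_\omega\chi_\omega\Big)^2\ge\frac1{4qs^4}\sum_{|B|\text{ odd}}\Big(\sum_\omega\theta_\omega\prod_{i\in B}\omega_i\Big)^2=\frac{\|\theta\|_2^2}{4s^4}.$$
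The equality holds because $\omega_1=1$ and $B\mapsto B\setminus\{1\}$ maps the odd sets bijectively onto the subsets of $\{2,\dots,s\}$. ∎

### Proof of Theorem 2

*Step 1: Building networks.* For admissible $W^l$, the parameters $\Omega^l:=r_lW^l/\Lambda$ lie in $\mathcal A_h$. With ReLU activations, the model therefore contains $\kappa_*\rho=A\sigma/\sqrt n$ times every normalized ReLU network.

We use the following construction. Suppose that $F_{l+1}(\delta)\ge q$ and that $e_1,\dots,e_m$ lie in the absolutely convex hull of the neurons of layer $l$. Let $V\in\mathbb R^{q\times m}$ satisfy $\sum_j\|V_{\cdot j}\|_\infty\le\delta$. Then some admissible $W^l$ produces the $q$ preactivations $\sum_jV_{ij}e_j$. Indeed, extend column $j$ to a vector $\tilde V_j$ with $N_l[\tilde V_j]\le\|V_{\cdot j}\|_\infty/\delta$, and take $W^l:=\sum_j\tilde V_jb_j^\top$, where $b_j$ is the coefficient vector of $e_j$.

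Taking $q=m=\delta=1$, we can pass any nonnegative function in that hull unchanged to the output. With identity activations, nonnegativity is not needed.

*Step 2: A gated linear model.* Let $q,q'$ be powers of four with $qq'\le n/4$, and put $s:=1+\log_2q$. Note that $s\le\log_2n\le d/4$.

We use inputs $(x,x',1)$, padded with zeros. Here $x$ ranges over $\{\pm1\}^s$, and $x'$ ranges over a set of at most $2q'$ sign vectors. Repeat this product design as often as possible and set the remaining inputs to zero. At least half of the observations belong to the repetitions.

Let $\psi_1,\dots,\psi_{q'}$ be functions of $x'$ that are bounded by one and whose Gram matrix has smallest eigenvalue at least $\mu'$. Suppose that the absolutely convex hull of some layer $l<L$ contains the $s$ coordinates of $\alpha x$ and all the $\alpha\psi_j$, for some $\alpha>0$. Suppose also that $F(\delta')\ge q$. By Step 1, the next layer can have the preactivations
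$$Y_\omega=\frac{\alpha\delta'}{s+1}\Big(\langle\omega,x\rangle+\frac1{q'}\sum_j\theta_{\omega j}\psi_j(x')\Big),\qquad\theta\in[-1,1]^{q\times q'}.$$
Since $\langle\omega,x\rangle$ is an odd integer, $(Y_\omega)_+=\chi_\omega Y_\omega$. The average of these neurons is nonnegative and equals
$$f_0+\frac{\alpha\delta'}{(s+1)qq'}\sum_{\omega,j}\theta_{\omega j}\,\chi_\omega(x)\psi_j(x'),$$
where $f_0$ does not depend on $\theta$. On the product design, the Gram matrix of the functions $\chi_\omega\psi_j$ is a tensor product. Lemmas 4 and 5 give
$$\mathcal R_{\rm ReLU}\ge\frac{c\mu'}{s^4}\cdot\frac{\sigma^2qq'}{n}\cdot\min\Big\{1,\frac{A\alpha\delta'}{(s+1)qq'}\Big\}^2.\tag{11}$$

To choose $q$ and $q'$, we use an elementary fact. If $k,k'\ge1$ and $1\le m\le\min\{4kk',n\}$, there are powers of four $q\le k$ and $q'\le k'$ with
$$m/64\le qq'\le\max\{1,m/4\}\le n/4.\tag{12}$$
To see this, write $\max\{1,m/4\}$ as a product of factors in $[1,k]$ and $[1,k']$, and round both down.

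*Step 3: The term $D_1$.* Since $D_1\ge1$, it suffices to consider $m:=\min\{dF(\delta'),A\delta'\}\ge1$. Apply (12) with $k=F(\delta')$ and $k'=d/2$. Let $x'$ range over the rows of a Hadamard matrix of order $q'$, and let the $\psi_j$ be its coordinates. Then (11) applies with $l=0$ and $\alpha=\mu'=1$. It gives
$$\mathcal R_{\rm ReLU}\ge c\sigma^2m/(n\log^6n).$$

*Step 4: The term $D_2$.* Let $L\ge2$ and $m:=\min\{F(\delta)F(\delta'),A\delta\delta'\}\ge1$. If $F(\delta)\le d$, then $m\le D_1$, and Step 3 applies. Otherwise, apply (12) with $k=F(\delta')$ and $k'=F(\delta)/4$.

Let $s':=1+\log_2q'$, let $x'$ range over $\{\pm1\}^{s'}$, and let the $\psi_j$ be the gates $\chi_{\omega'}(x')$. Put $\alpha:=\delta/(2(s+s'+1))$. Since $2s+2q'\le F(\delta)$, the first layer can have the preactivations
$$\pm2\alpha x_i\quad(i\le s),\qquad2\alpha\langle\omega',x'\rangle,\qquad2\alpha\big(\langle\omega',x'\rangle-1\big),$$
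where $x_i$ now denotes a coordinate of $x$. We have $t=t_+-(-t)_+$, and $\mathbf 1\{t>0\}=t_+-(t-1)_+$ for odd integers $t$. The hull of the first layer therefore contains all $\alpha x_i$ and $\alpha\psi_j$. With $\mu'=1/(4s'^4)$, inequality (11) gives
$$\mathcal R_{\rm ReLU}\ge c\sigma^2m/(n\log^{12}n).$$

*Step 5: The term $D_3$.* Put $m_0:=\min\{K(\delta),A\delta\}$ and $m:=\lfloor m_0/(C_1\log n)\rfloor$ for a large constant $C_1$. If $m<3$, the claim follows from Step 3. Otherwise, take an admissible $W$ with $m$ rows at pairwise distance greater than $\delta$.

We first reduce the number of columns by Cauchy projections, following an idea of Indyk (2006). Write $W_{\cdot j}=\beta_ja_j$ with admissible $a_j$ and convex weights $\beta_j$. The vector of pairwise distances of the $m$ rows is linear in $(\beta_j)$. By Carathéodory's theorem, we may assume that there are at most $m^2$ columns.

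Let $\zeta$ have independent standard Cauchy coordinates, and put $v:=W\zeta$. With probability at least $7/8$, all $|\zeta_j|$ are at most $8m^2$. Also, $\mathbb E\min\{|\zeta_j|,8m^2\}\le1+\log(8m^2)$. Markov's inequality thus gives
$$N[v]\le\sum_j\beta_j|\zeta_j|\le C\log n$$
with probability at least $3/4$. For each pair of our rows, $v_i-v_{i'}$ is Cauchy with scale greater than $\delta$. Hence $|v_i-v_{i'}|>\delta$ with probability at least $1/2$, and both events hold with probability at least $1/4$.

Take $s:=\lceil8\log m\rceil\le8\log n\le d$ independent copies of $v$. Since $\binom m2(3/4)^s<1$, there is an outcome in which every pair is separated by a copy that satisfies the norm bound. Replace the copies that violate the bound by zero, and divide by $Cs\log n$. This gives an admissible matrix $V$ with $s$ columns in which our $m$ rows satisfy
$$\|V_i-V_{i'}\|_2>\delta_*:=c\delta/\log^2n .$$
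For each $i$, at most one $i'$ satisfies $\|V_i+V_{i'}\|_2\le\delta_*/2$, and $i'=i$ occurs for at most one $i$. We can therefore retain $m'\ge m/3$ rows such that $\|V_i+V_{i'}\|_2>\delta_*/2$ for all retained $i,i'$.

Next we use sinusoidal features, as in Rahimi & Recht (2007). Put $\vartheta:=\delta_*/\sqrt{32\log(4m)}$ and $\psi_i(x):=\sin(\langle V_i,x\rangle/\vartheta)$. For $x\sim\mathcal N(0,I_s/4)$,
$$\mathbb E\psi_i\psi_{i'}=\tfrac12e^{-\|V_i-V_{i'}\|_2^2/(8\vartheta^2)}-\tfrac12e^{-\|V_i+V_{i'}\|_2^2/(8\vartheta^2)}.$$
This matrix differs entrywise from $I/2$ by at most $1/(8m)$. Its smallest eigenvalue is therefore at least $3/8$.

Draw $n$ independent inputs from this distribution. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) concerns sums of independent positive semidefinite $m'\times m'$ matrices of norm at most $R$. If the mean of the sum has smallest eigenvalue at least $M$, then the sum has smallest eigenvalue at least $M/2$, except with probability $m'e^{-M/(8R)}$. Here $R=m$, $M=3n/8$, and $n/m\ge C_1\log n$. By Chebyshev's inequality, each input coordinate has $\|\cdot\|_n$-norm above one with probability at most $2/(9n)$. For large $C_1$, there is consequently a permitted design whose empirical Gram matrix has smallest eigenvalue at least $3/16$.

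Finally, take $\mathfrak f^1(t):=\vartheta'\sin(t/\vartheta')$ with $\vartheta':=\vartheta r/\Lambda$, and take the other activations to be the identity. With $W^0:=V$, padded with zero columns, Step 1 shows that the model contains
$$\frac{A\sigma\vartheta}{\sqrt n\,m'}\sum_i\theta_i\psi_i\qquad\text{for all }\theta\in[-1,1]^{m'}.$$
Since $m'\asymp m_0/\log n$ and $m_0\le A\delta$, Lemma 4 yields $\mathcal R_{\rm Lip}\ge c\sigma^2m_0/(n\log^4n)$. Together with $\mathcal R_{\rm Lip}\ge\mathcal R_{\rm ReLU}$, this proves both lower bounds.

If $L=1$, then $K_0=d$ and $F_2=1$ give $D=\max\{D_1,D_3\}$. Corollary 1 supplies the matching upper bound. ∎

### Proof of Proposition 2

Label the neurons by $\zeta\in\{\pm1\}^{\log_2p}$. Then $h[w]$ is $2p$ times the $\ell_1$-norm of the Fourier coefficients of $w$. Hence $r=1/(2p)$, and $N[w]$ equals that $\ell_1$-norm. The entries of $G^{-1}$ are $\pm1/(2p)$, so $M_G=1/2$.

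Let $q$ be the largest power of four not exceeding $\max\{1,A/2\}$, and put $s:=1+\log_2q\le\log_2p$. Use the design $(x,1)$ with $x\in\{\pm1\}^s$, repeated as above. The preactivations
$$\frac1{s+1}\Big(x_1+\sum_{j=2}^s\zeta_jx_j-\frac{1+\zeta_1}2\Big)$$
come from an admissible matrix. Subtracting neurons that differ only in $\zeta_1$ shows that every $\chi_\omega/(2s+2)$ lies in the hull of the first layer. The nonnegative functions
$$\frac1{(4s+4)q}\sum_\omega(1+\theta_\omega)\chi_\omega,\qquad\theta\in[-1,1]^q,$$
can therefore be passed to the output. Since $A/8\le q\le A$, Lemmas 4 and 5 give $\mathcal R_{\rm ReLU}\ge c\sigma^2A/(n\log^6n)$. The upper bound follows from Corollary 1 and $D\le A$. ∎

### Proof of Lemma 1

Integrating over the level sets of $w$ gives $\|Gw\|_1\ge\operatorname{cut}_2(\max w-\min w)$. Since $\|w\|_\infty\le|\bar w|+\max w-\min w$, the upper bound on $r$ follows. For the lower bound, test a constant vector and the centered indicator of the smaller side of a minimum cut.

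In particular, $\gamma_2\le1$. Merging two parts shows that $\operatorname{cut}_k$ is nondecreasing. Each part of a partition has boundary weight at least $\operatorname{cut}_2$, so $\operatorname{cut}_k\ge k\operatorname{cut}_2/2$. This gives $\gamma_k\le2/k$.

The last two claims are immediate for $k=1$, so let $k\ge2$. Take an optimal partition into $k$ parts. Assign arbitrary constant values in $[-\gamma_k,\gamma_k]$ to its $\lfloor k/2\rfloor$ smallest parts. The other parts contain at least half of the vertices, so one common value in the same interval makes the overall mean zero. The resulting vector satisfies $N[w]\le2r\gamma_k\operatorname{cut}_k=1$. Hence $F(\gamma_k)\ge\lfloor k/2\rfloor\ge k/3$.

For the final claim, we use isolating cuts, as in Dahlhaus et al. (1994). Let the rows $i_1,\dots,i_k$ of an admissible $W$ have pairwise distances greater than $\delta$. The functions
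$$\psi_a(i):=\big(\delta/2-\|W_{i\cdot}-W_{i_a\cdot}\|_1\big)_+$$
have disjoint supports. For $0<t<\delta/2$, the sets $\{\psi_a>t\}$ are disjoint and nonempty. The first $k-1$ of them and the complement of their union form a partition, so their boundary weights add up to at least $\operatorname{cut}_k$. Each edge meets at most two supports. Integrating over $t$ therefore gives
$$\frac\delta2\operatorname{cut}_k\le\sum_{\{i,j\}}\pi_{ij}\sum_a|\psi_a(i)-\psi_a(j)|\le2\|GW\|_1\le\frac2r .$$
This is $\delta\le8\gamma_k$. ∎

### Proof of Theorem 3

Let $k=K(\delta)$ and $k'=F(\delta')$. Lemmas 1 and 3 give $\delta\le8\gamma_k$ and $\delta'\le16\gamma_{k'}$. Since $K_0=d$ and $F_{L+1}=1$, it follows that $D\le128D_{\rm cut}$.

Conversely, the choices $\delta=\gamma_k$ and $\delta'=\gamma_{k'}$ give $\max\{D_1,D_2\}\ge D_{\rm cut}/9$. The theorem follows from Corollary 1 and Theorem 2. ∎

### Proof of Corollary 2

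We have $|w_i-\bar w|\le p^{-1}\sum_j|w_i-w_j|\le\|Gw\|_1/p$, so $r\le1/(p\bar\nu)$. A centered coordinate vector attains this bound if $\nu\ge1$, and a constant vector attains it if $\nu\le1$.

Next, $k(p-1)/2\le\operatorname{cut}_k\le(k-1)(p-1)$. Hence $\gamma_k\asymp\bar\nu/k$ for $k\ge2$. Up to constants, the contributions to $D_{\rm cut}$ from $k=1$, from $k\ge2$, and from pairs $k,k'\ge2$ are
$$\min\{d,A\},\qquad\min\{dp,\sqrt{d\bar\nu A},\bar\nu A\},\qquad\min\{p^2,\bar\nu\sqrt A,\bar\nu^2A\}.$$
Pairs with an index equal to one are dominated by the first term of $D_{\rm cut}$.

If $A\le d$, then $D_{\rm cut}=A$, as claimed. Suppose that $A>d$. In each of the last two minima, the second entry is at most $A$, and it is at most $d$ whenever the third entry is smaller than it. Dropping the third entries therefore changes the sum of the three contributions by at most a constant factor. This gives the stated formula. ∎

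### Proof of Corollary 3

Since $\gamma_k\le2/k$, bounding each minimum by a geometric mean gives
$$D_{\rm cut}\le\max\{\sqrt{2dA},\ 2\sqrt A\}\le2\sqrt{dA}.$$

For the weighted path, Lemma 1 gives $r\in[1/2,1]$, and $\operatorname{cut}_k=\sum_{j<k}j^{\beta-1}\asymp k^\beta$. Hence $\gamma_k\asymp k^{-\beta}$. If $A\le d$, then $D_{\rm cut}=A$. Otherwise, the first term of $D_{\rm cut}$ is maximized at $k\asymp(A/d)^{1/(\beta+1)}\le p$ and has order $d^{\beta/(\beta+1)}A^{1/(\beta+1)}$. The second term has order at most $A^{1/(\beta+1)}$. ∎
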